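\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{ex}{Example}
\newtheorem{remark}{Remark}
\renewcommand\P{\mathbb P}
\newcommand\E{\mathbb E}
\newcommand\I{\mathbb I}
\newcommand\mZ{\mathcal Z}
\newcommand\mT{\mathcal T}
\newcommand\mD{\mathcal D}
\newcommand\wt{\widetilde}

\title{Same-Set Conformal Calibration and Unchangeability:\\ An Equivalence up to Resampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study which learning rules allow one dataset to be used for both fitting and conformal calibration. A known sufficient condition is unchangeability: adding an observation should leave the fit exactly as it was, except with small probability. We prove a converse. Take a rule on $n$ observations with countably many outputs. Suppose that, at one level $\alpha$, its same-set coverage is at least $1-\alpha-\delta$ for every i.i.d.\ law and every score built from its output, where $\delta\ge 1/n$. Running the rule once on a resample drawn with truncated Pareto weights gives a rule that, with a suitable shared seed, changes with probability $O(\delta)$ under every exchangeable law. No additional data are needed, and distribution-free oracle inequalities for the expected value of a bounded loss are kept up to an additive $O(\delta(\log n)^\gamma)$, for any fixed $\gamma>0$. Up to this term and constant factors, unchangeable rules thus attain the best possible trade-off between risk and coverage for all scores. For deterministic symmetric rules under exchangeability we find a threshold. A coverage loss below a small multiple of $n^{-1/2}$, for all scores at a single large sample size, forces the rule to extend to every larger size $N$ as a compression scheme that changes with probability $O(1/N)$. Consequently, some learnable multiclass problem has no deterministic symmetric interpolating rule below this threshold.
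\end{abstract}

\section{Introduction}

Labels are the scarce resource when the predictions of a large pre-trained model have to be equipped with uncertainty statements. Split-conformal prediction \cite{vovk} turns a labeled calibration set into prediction sets with finite-sample coverage. It requires the conformity score, and any groups within which that score is calibrated, to be fixed beforehand. One would often prefer to learn them from the same labels.

Kim, O'Hagan and Ro\v{c}kov\'a \cite{kim} proposed such a same-set procedure. Their Conformal Tree partitions the covariate space using the calibration scores and then calibrates within each leaf. Their argument rests on a property they call \emph{unchangeability}. If the fit on $n$ observations equals the fit on all $n+1$ observations with probability $1-\delta$, then reusing the data costs at most $\delta$ in marginal coverage. This argument applies to any fitted object and to any score built from it. The authors design one tree algorithm around it and leave other calibration models for future work.

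Before extending that program, one should know whether unchangeability is the right requirement. It appears to ask for far too much. Coverage is an average over the sample, in which large effects of individual observations may cancel, whereas unchangeability requires two fitted objects to be identical. Some weaker principle might therefore permit much more accurate fits at the same coverage.

We show that, for guarantees that hold for every score and every distribution, there is essentially no such principle. We give one resampling scheme that wraps around an arbitrary rule with countably many outputs. If the rule loses at most $\delta\ge1/n$ in coverage under i.i.d.\ sampling, the wrapped rule is $O(\delta)$-unchangeable \emph{at the same sample size}. Its risk guarantees for bounded losses worsen by $O(\delta(\log n)^\gamma)$, where $\gamma>0$ is any fixed exponent. The hypothesis concerns only marginal coverage at one level for i.i.d.\ data. The wrapped rule has guarantees at all levels, under exchangeability, on average within learned groups, and under repeated adaptive use of the calibration set.

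Our second result concerns deterministic rules, such as the tree in \cite{kim}. If a symmetric rule of this kind loses less than a small multiple of $n^{-1/2}$ under exchangeability at one large sample size, then it extends to all larger datasets, with a bounded number of influential observations. This obstructs deterministic same-set calibration in some learnable problems with large label spaces.

Earlier work on data reuse has mostly supplied sufficient conditions. Examples are differential privacy \cite{cho} and stable sample compression \cite{bousquet}. Closely related forms of unchangeability appear as average sensitivity \cite{hara} and as total variation stability in machine unlearning \cite{ullah}. The statistical cost of other notions of stability is studied in \cite{chakraborty}.

The closest converse is due to Alabdulmohsin \cite{alabdulmohsin}. He showed that a rule generalizes for every bounded loss exactly when its output is nearly independent of \emph{one} training observation. We call this dependence leakage. It is also the advantage of a membership inference attack that knows the population but not the other observations \cite{dwork,yeom}. Small leakage does not imply that the fit is insensitive to an observation when the others are held fixed. Our main theorem supplies this step.

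Known general conversions into stable rules have substantial costs. Running a rule on a random $n$ of $N$ observations, as in \cite{shalev}, needs $N\approx n/\delta$ to reach change probability $\delta$. At $\delta=1/n$ this squares the sample size. The equivalences of Bun et al.\ \cite{bun} concern stronger notions and have polynomial overheads. Bagging at a constant sampling fraction gives assumption-free stability of order $n^{-1/2}$ for bounded predictions \cite{soloff}. Our conversion retains the order of $\delta$ down to $1/n$, without additional data.

Section~\ref{sec:method} introduces the resampling scheme. Section~\ref{sec:theory} states the main results, and Section~\ref{sec:cons} draws their consequences. Section~\ref{sec:end} discusses limitations. The proofs are in Appendix~\ref{sec:proofs}.

\paragraph{Notations} Observations $Z_i$ take values in a measurable space $\mZ$, and $\mD_{1:n}=(Z_1,\dots,Z_n)$. A dataset $D$ may contain repeated values, and $D_{-i}$ is obtained by deleting its $i$th observation. For a signed measure we write $\|\nu\|=\sup_B|\nu(B)|$. The letter $C$ denotes absolute constants, and $C_\alpha$ denotes constants depending only on $\alpha\in(0,1)$. Throughout, $n\ge3$.

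\section{Pareto Resampling}\label{sec:method}

We first formalize the two properties being compared (Section~\ref{sec:defs}) and then describe the conversion between them (Section~\ref{sec:alg}).

\subsection{Calibration on the Same Set}\label{sec:defs}

A \emph{rule} $A$ maps $n$ observations to a possibly random output $T\in\mT$, such as a partition or a stored model. We take $\mT$ to be countable, except in Theorem~\ref{thm:det} and Corollary~\ref{cor:multi}. Rules are assumed symmetric in their observations. For randomized rules and i.i.d.\ data this is no restriction, since shuffling the input affects neither the coverage defined below nor the law of $T$.

A \emph{score} is a measurable function $s:\mT\times\mZ\times[0,1]\to\mathbb R$. Put $S_i=s(T,Z_i,U_i)$, where $T=A(\mD_{1:n})$ and the $U_i$ are independent uniform variables that allow randomized scores. Let $r=\lceil(1-\alpha)(n+1)\rceil$, and let $S_{(r)}$ be the $r$th smallest of $S_1,\dots,S_n,+\infty$. The same-set conformal prediction set covers the test observation when $S_{n+1}\le S_{(r)}$.

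\begin{defn}[Safe rule]
A rule is \emph{$\delta$-safe at level $\alpha$} under a given law of $\mD_{1:n+1}$ if
\[
\P\{S_{n+1}\le S_{(r)}\}\ge1-\alpha-\delta\qquad\text{for every score } s.
\]
When no law is specified, this is required under every i.i.d.\ law.
\end{defn}

\begin{defn}[Unchangeable rule]
A \emph{seeded rule} $\wt A(D,\xi)$ is a function of a dataset and an independent random seed $\xi$, symmetric in the observations. Observation $i$ is \emph{pivotal} if $\wt A(D_{-i},\xi)\ne\wt A(D,\xi)$. The rule is \emph{$\varepsilon$-unchangeable} at size $N$ if, under every exchangeable law,
\[
\P\{\wt A(\mD_{1:N},\xi)\ne\wt A(\mD_{1:N+1},\xi)\}\le\varepsilon .
\]
\end{defn}

By exchangeability, this probability is the expected fraction of pivotal observations in $\mD_{1:N+1}$. A safe rule can be very far from unchangeable, so a converse has to modify the rule.

\begin{ex}
Let $\mZ=\{0,1\}$ and let $T$ be the parity of $Z_1+\dots+Z_n$. There are only two outputs, so the Dvoretzky--Kiefer--Wolfowitz inequality shows that the rule is $Cn^{-1/2}$-safe. For odd $n$, take a dataset of size $n+1$ with equally many zeros and ones. Half of the deletions give each parity. Whatever output is assigned to the full dataset, at least half of its observations are pivotal.
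\end{ex}

For a distribution $P$ on $\mZ$, let $\mu_P$ be the law of $A(\mD_{1:n})$ under i.i.d.\ sampling from $P$. Let $\mu_P^z$ be this law when the first observation is set to $z$. The \emph{leakage} of $A$ is
\begin{equation}\label{eq:leak}
\iota(A)=\sup_P\int\|\mu_P^z-\mu_P\|\,P(dz).
\end{equation}
The integral is the total variation distance between the laws of $(T,Z_1)$ and $(T,Z_{n+1})$.

\subsection{Making a Rule Unchangeable}\label{sec:alg}

Algorithm~\ref{alg:pareto} assigns random weights to the observations, in the spirit of the Bayesian bootstrap \cite{rubin}, and calls $A$ once on a weighted resample. It allows $N\ge n$ calibration observations. The main case is $N=n$. We have not optimized the numerical constants.

\begin{algorithm}[ht]
\caption{Pareto Resampling}\label{alg:pareto}
\begin{algorithmic}[1]
\Require Rule $A$ on $n$ observations, $N\ge n$, $\gamma\in(0,1/2]$, dataset $D=(z_i)$ of size $N$ or $N+1$
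\State Set $J=500+\lceil\log_2N\rceil$, $L=J^3$ and $\sigma=\gamma/3$.
\State Draw independent uniform $V_i\in(0,1)$ and set $w_i=\min\{L,V_i^{-1/\sigma}\}$.
\State Draw $n$ observations independently from $P_w=\sum_iw_i\delta_{z_i}/\sum_iw_i$.
\State \textbf{Return} the output of $A$ on these observations.
\end{algorithmic}
\end{algorithm}

Let $\bar\mu_D=\E_w\mu_{P_w}$ be the law of the returned output. We realize these laws with a common seed by correlated sampling \cite{broder,kleinberg}. The seed consists of independent standard exponential variables $(\xi_t)_{t\in\mT}$, and
\begin{equation}\label{eq:seed}
\wt A(D,\xi)=\operatorname*{arg\,min}_{t:\ \bar\mu_D(t)>0}\ \xi_t/\bar\mu_D(t).
\end{equation}
For each $D$ the minimizer exists and is unique almost surely. On the remaining null event we return a fixed output.

The idea behind the weights is as follows. A distribution-free guarantee applies in particular to $P_w$. There it bounds the response of $\mu_{P_w}$ to small \emph{relative} changes of the weights. Deleting an observation is an infinite relative change, so this bound does not apply directly. For a Pareto weight, however, the expected effect of lowering it to $1$ is controlled by the expected effect of a small relative change. The remaining step, from weight $1$ to weight $0$, is controlled by polynomial approximation. It uses the fact that $A$ sees only $n$ draws.

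\begin{remark}
Evaluating \eqref{eq:seed} may be expensive. This is unnecessary for the coverage and risk guarantees below, which depend only on the law $\bar\mu_D$. They hold for Algorithm~\ref{alg:pareto} as written, with one call to $A$.
\end{remark}

\section{Theoretical Guarantees}\label{sec:theory}

We begin with the sufficiency of unchangeability. The argument is the coupling used in \cite{kim}, with the conditional shortfall averaged over outputs and groups. Let $g(T,z)$ be a countably valued group label. Groupwise calibration uses the $\lceil(1-\alpha)(m+1)\rceil$th smallest of the $m$ calibration scores in the test observation's group, or $+\infty$ if this index exceeds $m$.

\begin{lemma}\label{lem:suff}
Let $T$ be the output on $\mD_{1:N}$ of a rule that is $\varepsilon$-unchangeable at size $N$. For every exchangeable law, level $\alpha$, score and grouping,
\[
\E\Big[\big(\P\{\text{miscoverage}\mid T,\ g(T,Z_{N+1})\}-\alpha\big)_+\Big]\le\varepsilon .
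\]
In particular, the rule is $\varepsilon$-safe at every level.
\end{lemma}
\noindent\emph{Proof.} See Section~\ref{pf:suff}.

\medskip
The converse starts from the observation that coverage at a single level already controls leakage.

\begin{lemma}\label{lem:leak}
For each $\alpha$ there is a constant $K_\alpha\ge1$ with the following property. If $\delta\ge1/n$ and $A$ is $\delta$-safe at level $\alpha$ under an exchangeable law, then every measurable $E\subseteq\mT\times\mZ$ satisfies
\[
\P\{(T,Z_1)\in E\}-\P\{(T,Z_{n+1})\in E\}\le K_\alpha\delta .
\]
In particular, safety under all i.i.d.\ laws implies $\iota(A)\le K_\alpha\delta$.
\end{lemma}
\noindent\emph{Proof.} See Section~\ref{pf:leak}.

\medskip
Our main theorem converts small leakage into unchangeability. For a measurable loss $\ell:\mT\times\mZ\to[0,1]$, write $R_P(t)=\int\ell(t,z)P(dz)$.

\begin{thm}\label{thm:main}
Let $A$ be a rule on $n$ observations with countably many outputs. Let $N\ge n$ and $\gamma\in(0,1/2]$, and put $k=1+n\,\iota(A)/\gamma$. The seeded rule $\wt A$ in \eqref{eq:seed} has the following properties.
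\begin{enumerate}
\item[(i)] In every dataset of size $N+1$, the expected number of pivotal observations is at most $Ck$. Hence $\wt A$ is $Ck/N$-unchangeable at size $N$.
\item[(ii)] Let $\ell$ take values in $[0,1]$ and let $h$ be bounded and measurable. Suppose that $\E R_Q(A(\mD_{1:n}))\le\int h\,dQ$ under i.i.d.\ sampling from every $Q$. Then, under i.i.d.\ sampling from every $P$,
\[
\E R_P\big(\wt A(\mD_{1:N},\xi)\big)\le\int h\,dP+\frac{Ck(\log N)^\gamma}{N}.
\]
\item[(iii)] Under i.i.d.\ sampling from $P$, the law of $\wt A(\mD_{1:N},\xi)$ is within $Cn^2(\log N)^\gamma/N$ of $\mu_P$ in total variation.
\end{enumerate}
If $A$ is $\delta$-safe at level $\alpha$ with $\delta\ge1/n$, then $k\le2K_\alpha n\delta/\gamma$.
\end{thm}
\noindent\emph{Proof.} See Section~\ref{pf:main}.

\medskip
For a $\delta$-safe rule and $N=n$, the change probability is at most $C_\alpha\delta/\gamma$, and the additional risk is at most $C_\alpha\delta(\log n)^\gamma/\gamma$. A fixed $\gamma$ preserves the order of $\delta$. For large $n$, the choice $\gamma=1/\log\log n$ makes both quantities $O(\delta\log\log n)$.

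Part (ii) covers oracle inequalities of the form $\E R_Q(T)\le\inf_f\{aR_Q(f)+\mathrm{pen}(f)\}$. One applies it to $h=a\ell(f,\cdot)+\mathrm{pen}(f)$ for each $f$. The algorithm uses neither $\ell$ nor $h$, so all such inequalities are inherited at once. Part (iii) covers arbitrary measures of success, at the price of a larger sample.

Algorithm~\ref{alg:pareto} is randomized. Deterministic rules that are safe under exchangeability turn out to be much more rigid.

\begin{thm}\label{thm:det}
Let $\mathfrak D$ be a family of finite multisets that is closed under deletion. Let $A$ be a deterministic symmetric rule on its members of size $n$. Suppose that $A$ is $\delta$-safe at level $\alpha$ under a uniformly random ordering of each member of size $n+1$, where
\[
\frac1n\le\delta\le\frac{1}{2K_\alpha\sqrt n}.
\]
Then $A$ extends to all larger members of $\mathfrak D$ in such a way that:
\begin{enumerate}
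\item[(i)] every member of size greater than $n$ has at most $K_\alpha n\delta$ pivotal observations;
\item[(ii)] every such member $D$ contains a sub-multiset $B$ of size $n$ with $A(D)=A(B)$;
\item[(iii)] if $\Gamma$ is nondecreasing under inclusion and $\max_{z\in D}\ell(A(D),z)\le\Gamma(D)$ at size $n$, for a real-valued loss $\ell$, then the same inequality holds at all larger sizes.
\end{enumerate}
\end{thm}
\noindent\emph{Proof.} See Section~\ref{pf:det}.

\medskip
Part (iii) includes interpolation. It also includes range-type criteria like the one in \cite{kim}, with $\Gamma(D)$ the smallest maximal residual attainable in a model class. The extension takes the majority output over all single deletions. Gopalan et al.\ \cite{gopalan} used this majority rule to reconstruct a Boolean function already known to have low sensitivity everywhere. Here low sensitivity is known at one size only, and the point is that it propagates without loss.

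\section{Consequences for Data Reuse}\label{sec:cons}

\subsection{The Trade-off between Risk and Coverage}

Fix a loss with values in $[0,1]$, a countable output space $\mT$ and a class $\mathcal F\subseteq\mT$. The worst-case excess risk of a rule is $\sup_P\{\E R_P(T)-\inf_{f\in\mathcal F}R_P(f)\}$. Let $\mathcal R^{\rm safe}_n(\delta)$ be its infimum over rules on $n$ observations that are $\delta$-safe at level $\alpha$. Let $\mathcal R^{\rm unch}_n(\delta)$ be its infimum over rules that are $\delta$-unchangeable at size $n$.

\begin{coro}\label{cor:minimax}
For $\delta\ge1/n$ and $\gamma\in(0,1/2]$,
\[
\mathcal R^{\rm safe}_n(\delta)\le\mathcal R^{\rm unch}_n(\delta),\qquad
\mathcal R^{\rm unch}_n(C_\alpha\delta/\gamma)\le\mathcal R^{\rm safe}_n(\delta)+C_\alpha\delta(\log n)^\gamma/\gamma .
\]
\end{coro}
\noindent\emph{Proof.} See Section~\ref{pf:cor}.

\medskip
No complexity assumption on $\mathcal F$ is involved. Up to the stated terms, a search for safe rules can be restricted to unchangeable ones, and lower bounds for unchangeable rules apply to all safe rules.

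\subsection{Repeated Use of a Calibration Set}

An analyst may learn a partition, inspect it, and then fit a new score on the same data. Guarantees about each output separately need not survive such composition, as Nissim et al.\ \cite{nissim} showed for a related notion of generalization. After conversion they do.

\begin{coro}\label{cor:comp}
Run $m$ rules on the same $n$ observations, each chosen as a function of the earlier outputs. Suppose that every rule that may be chosen has countably many outputs and is $\delta$-safe at level $\alpha$, with $\delta\ge1/n$. If each is run through \eqref{eq:seed} with $N=n$ and its own seed, then the vector of outputs is $C_\alpha m\delta/\gamma$-unchangeable.
\end{coro}
\noindent\emph{Proof.} See Section~\ref{pf:cor}.

\subsection{Large Label Spaces}

Pabbaraju \cite{pabbaraju} constructed a PAC learnable class $\mathcal H$ of classifiers, with countably many labels and DS dimension one, that has no sample compression scheme of size bounded independently of the sample size. Call a dataset realizable if some member of $\mathcal H$ labels it correctly. Call a rule interpolating if it returns a classifier, not necessarily in $\mathcal H$, that labels its realizable input correctly.

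\begin{coro}\label{cor:multi}
Let $n\ge4K_\alpha^2$. For every deterministic symmetric interpolating rule for $\mathcal H$, there are a realizable exchangeable law and a score for which same-set coverage is below $1-\alpha-1/(2K_\alpha\sqrt n)$.
\end{coro}
\noindent\emph{Proof.} See Section~\ref{pf:cor}.

\section{Concluding Remarks}\label{sec:end}

Unchangeability was introduced as a convenient way to justify one tree algorithm. After resampling, it describes all rules whose output can be used freely in distribution-free same-set calibration.

The converse needs safety for every score. It says nothing about a procedure that is valid only for one particular score. The additive risk term matters when the excess risk is much smaller than $\delta$, in which case our bound requires $N>n$. We do not know whether the factor $(\log n)^\gamma$ can be removed at $N=n$, or whether the threshold $n^{-1/2}$ in Theorem~\ref{thm:det} is sharp.

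\appendix
\section{Proofs of Theorems}\label{sec:proofs}

\subsection{Technical Lemmata}

The first lemma is the standard guarantee of correlated sampling.

\begin{lemma}\label{lem:couple}
For a distribution $\mu$ on a countable set, let $T_\mu$ minimize $\xi_t/\mu(t)$. Then $T_\mu\sim\mu$ and $\P\{T_\mu\ne T_\nu\}\le2\|\mu-\nu\|$.
\end{lemma}
\begin{proof}
If $\mu(t),\nu(t)>0$, integrating over $\xi_t$ gives
\[
\P\{T_\mu=T_\nu=t\}=\Big(\sum_u\max\Big\{\frac{\mu(u)}{\mu(t)},\frac{\nu(u)}{\nu(t)}\Big\}\Big)^{-1}\ge\frac{\min\{\mu(t),\nu(t)\}}{1+\|\mu-\nu\|}.
\]
Taking $\nu=\mu$ proves the first claim. Summing over $t$ bounds the probability of agreement below by $(1-\|\mu-\nu\|)/(1+\|\mu-\nu\|)$, which proves the second.
\end{proof}

The next lemma says that a rule cannot react strongly to a very small weight without also reacting to larger ones.

\begin{lemma}\label{lem:extra}
Let $f(x)=\sum_{j=0}^nc_j\binom nj(x/n)^j(1-x/n)^{n-j}$ with $c_j\in[0,1]$. Let $0<X\le n$, let $J\ge4eX$ be an integer, and let $0<x_1\le X/(4J^2)$. If $\omega$ is the difference between the maximum and minimum of $f$ on $[x_1,X]$, then
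\[
|f(x_1)-f(0)|\le\frac{2J^2x_1}{X}\,\omega+2^{1-J}.
\]
\end{lemma}
\begin{proof}
For $m\le n$ and $x\in[0,n]$, the derivative $f^{(m)}(x)$ equals $n(n-1)\cdots(n-m+1)/n^m$ times an average of $m$th differences of $(c_j)$. Higher derivatives vanish. Hence $|f^{(m)}|\le2^m$ on $[0,n]$. The Taylor polynomial $p$ of degree $J$ at zero therefore satisfies
\[
\max_{[0,X]}|f-p|\le\frac{(2X)^{J+1}}{(J+1)!}\le\Big(\frac{2eX}{J+1}\Big)^{J+1}\le\eta:=2^{-J-1}.
\]
Let $c$ be the midrange of $f$ on $[x_1,X]$, and let $M=\max_{[0,X]}|p-c|$. Markov's inequality \cite{borwein} states that a polynomial $q$ of degree at most $J$ satisfies $\max_{[0,X]}|q'|\le(2J^2/X)\max_{[0,X]}|q|$. Applied to $p-c$, it shows that $p$ varies by at most $2J^2x_1M/X\le M/2$ on $[0,x_1]$. Thus $M\le\omega/2+\eta+M/2$, that is, $M\le\omega+2\eta$. Consequently
\[
|f(x_1)-f(0)|\le2\eta+\frac{2J^2x_1}{X}(\omega+2\eta)\le\frac{2J^2x_1}{X}\,\omega+3\eta.\qedhere
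\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:suff}}\label{pf:suff}

Let $H$ be the set of pairs (output, group) whose conditional miscoverage exceeds $\alpha$. The quantity to be bounded is $\E Y$, where
\[
Y=(\I\{\text{miscoverage}\}-\alpha)\,\I\{(T,g(T,Z_{N+1}))\in H\}.
\]
Define $Y'$ in the same way, with the same $H$, using $T'=\wt A(\mD_{1:N+1},\xi)$ in place of $T$. Since $T'$ is symmetric in all $N+1$ observations, the pairs $(Z_i,U_i)$ are exchangeable given $T'$. The usual rank argument within each group \cite{vovk} gives $\E Y'\le0$. Both variables lie in $[-\alpha,1-\alpha]$, and they agree when $T=T'$. Hence $\E Y\le\varepsilon$. Taking a single group gives safety. \qed

\subsection{Proof of Lemma \ref{lem:leak}}\label{pf:leak}

Put $\rho=\min\{\alpha,1-\alpha\}/2$, $e_{\rm in}=\P\{(T,Z_1)\in E\}$ and $e_{\rm out}=\P\{(T,Z_{n+1})\in E\}$. Consider the score
\[
s(t,z,u)=\begin{cases}-1,&u\le\rho\text{ and }(t,z)\in E,\\ 2,&u\le\rho\text{ and }(t,z)\notin E,\\ u,&u>\rho.\end{cases}
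\]
Call observation $i$ marked if $U_i\le\rho$. Let $B\sim\mathrm{Bin}(n,\rho)$ count the marked calibration observations, and let $B_-$ count those with score $-1$. The marks are independent of the data and of $T$. By symmetry, $\E[B_-\mid B]=Be_{\rm in}$.

On the event $G=\{B\le\min(r-1,n-r)\}$, the threshold $S_{(r)}$ is the $(r-B_-)$th smallest of the $n-B$ unmarked scores. Condition on the data, on $T$ and on the set of marked calibration indices. The unmarked scores are then i.i.d.\ uniform on $(\rho,1)$, so on $G$ the conditional coverage equals
\[
Y=\rho\,\I\{(T,Z_{n+1})\in E\}+(1-\rho)\frac{r-B_-}{n-B+1}.
\]
Define $Y$ by this formula off $G$ as well. Since $Y\ge-n$, the coverage is at most $\E Y+(n+1)\P(G^c)$. The binomial identities
\[
\E\frac{1-\rho}{n-B+1}=\frac{1-\rho^{n+1}}{n+1},\qquad\E\frac{(1-\rho)B}{n-B+1}=\rho-\rho^{n+1}
\]
give $\E Y\le r/(n+1)-\rho(e_{\rm in}-e_{\rm out})+\rho^{n+1}$. Safety and $r/(n+1)\le1-\alpha+1/(n+1)$ now yield
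\[
\rho(e_{\rm in}-e_{\rm out})\le\delta+\frac1{n+1}+\rho^{n+1}+(n+1)\P(G^c).
\]
We have $\min(r-1,n-r)\ge2\rho n-2$. When $\rho n>2$, Hoeffding's inequality gives $\P(G^c)\le\exp\{-2(\rho n-2)^2/n\}$. The last three terms are therefore at most $C_\alpha/n\le C_\alpha\delta$ for all $n$. This proves the first claim. Taking suprema over $E$ and over i.i.d.\ laws proves the second. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}

Put $\kappa=L^\sigma=J^\gamma$, so that $\kappa\le\sqrt J$ and $\kappa\le C(\log N)^\gamma$. Each weight has density $\sigma v^{-1-\sigma}$ on $(1,L)$ and an atom of mass $1/\kappa$ at $L$. For $1\le v<L$ we have $\P\{w_i>v\}=v^{-\sigma}$.

Fix $D=(z_1,\dots,z_{N+1})$. Write $W=\sum_iw_i$, $\pi_i=w_i/W$ and $\mu(w)=\mu_{P_w}$. The vector $(v,w_{-i})$ is $w$ with its $i$th weight replaced by $v$. Define
\[
\Delta_i=\|\mu(w)-\mu(0,w_{-i})\|.
\]
We first prove that, for every $D$,
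\begin{equation}\label{eq:key}
\sum_{i=1}^{N+1}\E_w\Delta_i\le\frac{2n\,\iota(A)}{\sigma}+C\le Ck.
\end{equation}

\paragraph{Step 1: relative changes of the weights.} The measure $\mu(w)$ is the integral of the output law of $A$ against $P_w^{\otimes n}$, and $\partial P_w/\partial w_i=(\delta_{z_i}-P_w)/W$. The product rule and the symmetry of $A$ give
\[
\frac{\partial\mu(w)}{\partial w_i}=\frac nW\big(\mu_{P_w}^{z_i}-\mu_{P_w}\big).
\]
Applying \eqref{eq:leak} to $P_w$, we obtain
\begin{equation}\label{eq:log}
\sum_iw_i\Big\|\frac{\partial\mu(w)}{\partial w_i}\Big\|=n\sum_i\pi_i\|\mu^{z_i}_{P_w}-\mu_{P_w}\|\le n\,\iota(A).
\end{equation}

\paragraph{Step 2: lowering a weight to one.} Given $w_{-i}$, let
\[
g_i(v)=\|\partial_v\mu(v,w_{-i})\|,\qquad a_i=\int_1^Lg_i(v)\,v^{-\sigma}\,dv .
\]
Discarding the atom at $L$ gives $\E[w_ig_i(w_i)\mid w_{-i}]\ge\sigma a_i$. By \eqref{eq:log},
\begin{equation}\label{eq:a}
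\sum_i\E a_i\le n\,\iota(A)/\sigma .
\end{equation}
On the other hand, Fubini's theorem gives
\begin{equation}\label{eq:down}
\E\big[\|\mu(w)-\mu(1,w_{-i})\|\ \big|\ w_{-i}\big]\le\int_1^Lg_i(v)\,\P\{w_i>v\}\,dv=a_i .
\end{equation}

\paragraph{Step 3: lowering it from one to zero.} Let $G_i$ be the event that at least $N/(2\kappa)$ of the other $N$ weights equal $L$. By the Chernoff bound,
\begin{equation}\label{eq:beta}
\P(G_i^c)\le\beta:=\exp\{-N/(8\sqrt J)\}\le C/N^2 .
\end{equation}
On $G_i$, the sum $W_{-i}$ of the other weights is at least $\max\{L,NL/(2\kappa)\}$.

Fix such $w_{-i}$ and a set $B\subseteq\mT$. When $w_i=v$, each draw selects index $i$ with probability $x(v)/n$, where $x(v)=nv/(v+W_{-i})$. Given the number of times $i$ is selected, the law of the resample does not depend on $v$. Hence $\mu(v,w_{-i})(B)=f(x(v))$ for a function $f$ of the form in Lemma~\ref{lem:extra}.

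Take $X=x(L)$ and $x_1=x(1)$. Then $X<n$, and
\[
X\le\frac{nL}{W_{-i}}\le2\kappa\le2\sqrt J\le\frac{J}{4e},\qquad
\frac{x_1}{X}=\frac{L+W_{-i}}{L(1+W_{-i})}\le\frac2{J^3}\le\frac1{4J^2},
\]
where we used $n\le N$ and $J\ge500$. The oscillation of $f$ on $[x_1,X]$ is at most $\int_1^Lg_i(v)\,dv\le\kappa a_i$. Applying Lemma~\ref{lem:extra} and taking the supremum over $B$, we find that on $G_i$
\begin{equation}\label{eq:zero}
\|\mu(1,w_{-i})-\mu(0,w_{-i})\|\le\frac{4\kappa}{J}\,a_i+2^{1-J}\le a_i+2^{1-J}.
\end{equation}
Off $G_i$ the left side is at most one. Combining \eqref{eq:down} and \eqref{eq:zero} gives $\E\Delta_i\le2\E a_i+2^{1-J}+\beta$. Summing over $i$ and using \eqref{eq:a}, \eqref{eq:beta} and the choice of $J$ proves \eqref{eq:key}.

\paragraph{Proof of (i).} We have $\bar\mu_D=\E_w\mu(w)$ and $\bar\mu_{D_{-i}}=\E_w\mu(0,w_{-i})$, so $\|\bar\mu_D-\bar\mu_{D_{-i}}\|\le\E_w\Delta_i$. By Lemma~\ref{lem:couple}, observation $i$ is pivotal with probability at most $2\E_w\Delta_i$. Now apply \eqref{eq:key}.

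\paragraph{Proof of (ii).} Let $D=\mD_{1:N+1}$ be i.i.d.\ from $P$, independently of the weights, and write $\langle\mu,\phi\rangle=\sum_t\mu(t)\phi(t)$. The hypothesis with $Q=P_w$ gives
\[
\E\sum_i\pi_i\langle\mu(w),\ell(\cdot,Z_i)\rangle\le\E\sum_i\pi_ih(Z_i)=\int h\,dP .
\]
In the $i$th term on the left, replace $\mu(w)$ by $\mu(0,w_{-i})$. This changes the term by at most $\pi_i\Delta_i$. The pair $(\pi_i,\mu(0,w_{-i}))$ is independent of $Z_i$, so under the expectation we may replace $\ell(\cdot,Z_i)$ by $R_P$. Changing $\mu(0,w_{-i})$ back to $\mu(w)$ costs another $\pi_i\Delta_i$. Since $\sum_i\pi_i=1$,
\[
\E\langle\mu(w),R_P\rangle\le\int h\,dP+2\,\E\sum_i\pi_i\Delta_i .
\]
On $G_i$ we have $\pi_i\le2\kappa/N$. By \eqref{eq:key} and \eqref{eq:beta},
\[
\E\sum_i\pi_i\Delta_i\le\frac{2\kappa}{N}\sum_i\E\Delta_i+(N+1)\beta\le\frac{Ck\kappa}{N}.
\]
This bounds the risk of $\wt A(\mD_{1:N+1},\xi)$. By (i), the risk of $\wt A(\mD_{1:N},\xi)$ differs from it by at most $Ck/N$.

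\paragraph{Proof of (iii).} Now use $N$ observations and $N$ weights. The resampled indices are independent of the data. Given that they are distinct, the resample is i.i.d.\ from $P$ and the output has law $\mu_P$. The Chernoff bound used in \eqref{eq:beta} gives $\max_i\pi_i\le2\kappa/N$, except with probability $\beta$. An index is therefore repeated with probability at most
\[
\binom n2\E\sum_i\pi_i^2\le\binom n2\Big(\frac{2\kappa}{N}+\beta\Big)\le\frac{Cn^2\kappa}{N}.
\]
The final assertion of the theorem follows from Lemma~\ref{lem:leak} and $n\delta\ge1$. \qed

\subsection{Proof of Theorem \ref{thm:det}}\label{pf:det}

Let $k=\lfloor K_\alpha n\delta\rfloor$. The assumptions give $k+1\le2K_\alpha n\delta\le\sqrt n$. We define the extension by induction on the size $M>n$. For a member $D$ of size $M$, put $v_i=A(D_{-i})$, and let $A(D)$ be a most frequent value among $v_1,\dots,v_M$. Let $u$ be the number of indices with $v_i\ne A(D)$, that is, the number of pivotal observations. No value occurs more than $M-u$ times, so every $v_i$ differs from at least $u$ of the others. We show that $u\le k$.

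\paragraph{The case $M=n+1$.} Order $D$ uniformly at random, and let $E$ consist of the pairs $(v_j,z_i)$ with $v_j\ne v_i$. Equal observations have equal $v_i$, so $(T,Z_{n+1})$ never belongs to $E$. The pair $(T,Z_1)$ belongs to $E$ exactly when the indices placed first and last have different $v_i$. This has probability at least $u/n$. Lemma~\ref{lem:leak}, applied to these finitely many outputs, gives $u\le K_\alpha n\delta$. Hence $u\le k$.

\paragraph{The case $M\ge n+2$.} Let $q$ be the number of unordered pairs $\{i,j\}$ with $v_i\ne v_j$. For such a pair, the output after deleting both observations differs from $v_i$ or from $v_j$. Thus $j$ is pivotal in $D_{-i}$, or $i$ is pivotal in $D_{-j}$. By the induction hypothesis, $q\le Mk$.

We also have $q\ge Mu/2$, so $u\le2k$. Counting only the pairs with exactly one pivotal index gives $q\ge u(M-u)$. Since $M>(k+1)^2\ge4k$, the function $x\mapsto x(M-x)$ is increasing on $[0,2k]$. If $u\ge k+1$, then
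\[
q\ge(k+1)(M-k-1)=Mk+M-(k+1)^2>Mk,
\]
a contradiction. This proves (i).

By construction $A(D)=A(D_{-i})$ for some $i$, so (ii) follows by induction. In fact this equality holds for at least $M-k\ge2$ indices. Each observation $z$ of $D$ therefore lies in some $D_{-i}$ with $A(D_{-i})=A(D)$. By induction, $\ell(A(D),z)\le\Gamma(D_{-i})\le\Gamma(D)$, which is (iii). \qed

\subsection{Proofs of the Corollaries}\label{pf:cor}

\paragraph{Corollary \ref{cor:minimax}.} The first inequality follows from Lemma~\ref{lem:suff}. For the second, take a $\delta$-safe rule with worst-case excess risk $\epsilon$. Apply Theorem~\ref{thm:main} with $N=n$ and $h=\ell(f,\cdot)+\epsilon$ for each $f\in\mathcal F$, and then take the infimum over rules. \qed

\paragraph{Corollary \ref{cor:comp}.} Fix $D$ of size $n+1$, and run the sequence of rules on $D$ and on each $D_{-i}$ with the same seeds. Condition on the first $j-1$ seeds. They determine the rule chosen at step $j$ on $D$. If the run on $D_{-i}$ first differs at step $j$, then $i$ is pivotal for the converted form of that rule. By Theorem~\ref{thm:main}(i), the expected number of such $i$ is at most $C_\alpha n\delta/\gamma$. Sum over $j$ and divide by $n+1$. \qed

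\paragraph{Corollary \ref{cor:multi}.} Suppose the claim fails for some rule. Then Theorem~\ref{thm:det} applies to the family of realizable datasets, with $\delta=1/(2K_\alpha\sqrt n)\ge1/n$, the zero-one loss and $\Gamma=0$. Every realizable dataset of size at least $n$ contains $n$ observations from which the rule produces a classifier that is correct on the whole dataset. Smaller datasets can be retained in full and memorized. This is a sample compression scheme of size $n$ for $\mathcal H$, contrary to \cite{pabbaraju}. \qed

\end{document}
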